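\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\title{\LARGE \bf
Resilient Multi-Agent Reinforcement Learning on Every Connected Network: A Constant Loss per Attack Link
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsfonts,amsmath,amssymb,cite,algpseudocode,algorithm}

\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\def\cA{\mathcal{A}}
\def\cR{\mathcal{R}}
\def\cV{\mathcal{V}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cX{\mathcal{X}}
\def\cU{\mathcal{U}}
\def\cY{\mathcal{Y}}
\def\bx{\mathbf{x}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\E{\mathbb{E}}

\begin{document}
\maketitle

\begin{abstract}
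This paper studies multi-agent reinforcement learning (MARL) in a networked system whose agents interact locally and apply their own hidden inputs. An unknown set of Byzantine agents may send arbitrary messages and apply arbitrary inputs. Existing resilient algorithms rely on a redundant network and a bound on the number of adversaries. We show that for such systems neither is needed. On every connected network and for every set of adversaries, the regular agents can achieve a long-run regret of $O(Kb)$ per step, relative to the centralized optimal policy for their total cost. Here $b$ counts the links between regular and adversarial agents, and $K$ is the largest ratio of physical couplings to communication links across a cut. The constant depends only on the discount factor and the growth of neighborhoods. If coupled agents can communicate, then $K\le 1$. Without adversaries, the same algorithm has sublinear regret. On every network, some attack forces a regret of order $Kb$ per step. The main tool is a Byzantine agreement protocol for arbitrary graphs that leaves, on average, at most $3b$ pairs of regular neighbors in disagreement.
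\end{abstract}

\section{Introduction}

In cooperative multi-agent reinforcement learning (MARL), agents with private costs try to learn a policy that is optimal for their aggregate cost. The $QD$-learning algorithm of \cite{kar} and the actor-critic algorithms of \cite{zhang} pursue this goal through exchanges between neighbors. In large systems, such as traffic or wireless networks, each agent also has its own state and input and is physically coupled to only a few others. This structure is modeled in \cite{qu}, where the influence of one agent on another is shown to decay exponentially with their distance.

Because these algorithms trust their neighbors, one malicious agent can mislead the whole network. Xie, Mou and Sundaram \cite{xie} address this with a resilient $QD$-learning algorithm in which agents discard extreme values. They require a $(2F+1)$-robust network \cite{leblanc} with at most $F$ adversaries next to any regular agent, and their error bound does not vanish when no one attacks. They also assume a global controller, and identify hidden inputs applied by the agents as a significant difficulty \cite[Remark 1]{xie}. Other resilient MARL algorithms \cite{wu,ye,hairi,lee} likewise rely on redundancy in the network. Such conditions are restrictive: a path, a ring or a square grid is not even $3$-robust. Hidden Byzantine inputs are studied in \cite{sun}, for a central learner. Attacks can be contained on general graphs for tasks with local specifications \cite{nesterenko} and for agents that face the same bandit problem \cite{vial}, but neither setting asks for a globally optimal joint action. Almost-everywhere agreement \cite{dwork,upfal,augustine} provides global coordination, but on well-connected graphs such as expanders.

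In this paper, we show that locally coupled systems need no robustness condition, no bound on the number of adversaries and no global controller. We give an algorithm whose long-run loss is proportional to the number $b$ of links between regular and adversarial agents. The loss is zero when $b=0$, and the agents do not need to know $b$. For a fixed discount factor and bounded neighborhood growth, we also determine the optimal worst-case loss per link on every network, up to a constant factor. It is the largest ratio of couplings to links across a cut. To our knowledge, these are the first such guarantees for resilient MARL.

The difficulty is that the optimal input of one agent can depend on the data of all others, while on a general graph those data can be neither verified nor agreed upon. We therefore give up consensus and count the links on which it fails. We prove that each regular agent can choose a model of the whole system, correct about itself, so that only $O(b)$ links join regular agents with different models. We then prove that acting optimally for these models loses $O(b)$ per step, even though most of a model may have been invented by the adversaries.

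Several ingredients come from earlier work. Total variation penalties were used to limit the influence of stubborn agents in \cite{benameur}. Our protocol applies such a penalty to distributions over models, which gives the labeling relaxation of Kleinberg and Tardos \cite{kt}. We round it by correlated sampling \cite{broder,kt}, with a common coin as in \cite{rabin} or by enumeration. The locality estimate adapts the decay argument of \cite{qu} to optimal $Q$-functions, and exploration is by optimism \cite{jaksch,osband}.

\textit{Organization:} Section \ref{sec: problem} describes the system and the objective. Section \ref{sec: agreement} develops the agreement protocols. Section \ref{sec: learning} gives lower bounds, followed by the learning algorithm and the main result. Section \ref{sec: conclusion} concludes.

\textit{Notation:} For a graph $\cG$ and a node set $S$, $\partial_{\cG}(S)$ is the number of edges with exactly one end in $S$. The restriction of a vector $\bx$ to $S$ is $\bx_S$. The point mass at $y$ is $\delta_y$, the total variation distance is $\|p-p'\|_{\rm TV}=\frac12\|p-p'\|_1$, and $\sgn(0)=0$.

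\section{Problem Formulation}
\label{sec: problem}

Consider agents $\cV=\{1,\dots,N\}$, $N\ge2$, and two undirected graphs on $\cV$. The \emph{communication graph} $\cG$ is connected, and we call its edges \emph{links}. At each time step, agent $n$ can send one message to each agent in its neighbor set $\mathcal{N}_n$. The \emph{interaction graph} $\cH$ describes the physical couplings. Let $I_n$ consist of $n$ and its neighbors in $\cH$.

Agent $n$ has a state $x_n\in\cX=\{0,\dots,M-1\}$ and applies an input $u_n$ from a finite set $\cU$. As in \cite{qu}, the joint state moves from $\bx$ to $\bx'$ under the joint input $\bu$ with probability
\begin{equation}
\label{eq:dynamics}
P(\bx'|\bx,\bu)=\prod_{n\in\cV}p_n(x_n'|\bx_{I_n},u_n).
\end{equation}
Agent $n$ incurs a random cost in $[0,1]$ with mean $c_n(\bx_{I_n},u_n)$. Costs are discounted by $\gamma\in(0,1)$. As in \cite{xie}, all agents observe the joint state. Each agent sees only its own input and cost, and the functions $p_n$ and $c_n$ are unknown.

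The agents are divided into a nonempty set $\cR$ of regular agents and a fixed, unknown set $\cA$ of Byzantine agents. The latter choose their inputs and messages arbitrarily and may tell different neighbors different things. They know both graphs, the system, the entire past, and the current inputs and messages of the regular agents. A link between $\cR$ and $\cA$ is an \emph{attack link}. Define
\[
b=\partial_{\cG}(\cA),\qquad K=\max_{\emptyset\ne S\subsetneq\cV}\frac{\partial_{\cH}(S)}{\partial_{\cG}(S)}.
\]
If every edge of $\cH$ is a link, then $K\le1$.

\begin{assum}
\label{assum: filtration}
Let $\mathcal{F}_t$ be generated by everything that happens up to and including the choice of $\bu_t$. Given $\mathcal{F}_t$, the state $\bx_{t+1}$ has law $P(\cdot|\bx_t,\bu_t)$, and the cost of each regular agent has the mean specified above.
\end{assum}

\begin{assum}
\label{assum: growth}
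The graph $\cH$ has maximum degree at most $d$, where $d\ge1$, and $\sum_{l\in\cV}\gamma^{\dist_{\cH}(n,l)}\le\kappa$ for all $n\in\cV$.
\end{assum}

Assumption \ref{assum: growth} always holds with $d=\kappa=N$, but $\kappa$ is often independent of $N$. This is the case if $\gamma(d-1)<1$. It is also the case for every $\gamma$ on subgraphs of the $D$-dimensional grid, where one can take $\kappa=(\frac{1+\gamma}{1-\gamma})^D$. We write
\[
\lambda=\frac{\kappa}{1-\gamma},\qquad m=M^{d+1}|\cU|.
\]
Thus $m$ bounds the number of \emph{local pairs} $(\bx_{I_n},u_n)$ of an agent. Unless stated otherwise, a regular agent knows only $N$, $\cX$, $\cU$, $\gamma$, $d$, $\kappa$, the horizon $T$, its own index, and its own neighbors in the two graphs.

Following \cite{xie}, our benchmark is the optimal value function of the regular agents. It is defined by $V^{\cR*}(\bx)=\min_{\bu}Q^{\cR*}(\bx,\bu)$ and
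\begin{multline*}
Q^{\cR*}(\bx,\bu)=\sum_{n\in\cR}c_n(\bx_{I_n},u_n)\\
+\gamma\sum_{\bx'}P(\bx'|\bx,\bu)V^{\cR*}(\bx').
\end{multline*}
The minimum is over the inputs of \emph{all} agents. The benchmark is therefore a controller that knows the system and can make even the adversaries work for the regular agents. The \emph{regret} is
\[
\Reg(T)=\sum_{t=0}^{T-1}\E\big[Q^{\cR*}(\bx_t,\bu_t)-V^{\cR*}(\bx_t)\big].
\]
Each term is nonnegative, and it is zero exactly when $\bu_t$ is almost surely optimal.

\begin{remark}
Let $J_t$ be the discounted cost that the regular agents actually incur from time $t$ on. By telescoping, $\E[J_t-V^{\cR*}(\bx_t)]$ is the discounted sum of the regret terms from time $t$ on. Hence
\[
\sum_{t<T}\E[J_t-V^{\cR*}(\bx_t)]\le\frac{\Reg(T)}{1-\gamma}+\frac{N}{(1-\gamma)^3}.
\]
We use total costs, whereas \cite{xie} uses averages. A regret of $O(b)$ per step corresponds to an error of $O(b/|\cR|)$ on the scale of \cite{xie}.
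\end{remark}

\section{Agreement on Arbitrary Networks}
\label{sec: agreement}

Before turning to learning, we solve an agreement problem that involves only $\cG$. Let $\cY$ be a finite set of $N$-tuples known to all agents, and let $\ell\ge\max\{1,\ln|\cY|\}$ be an integer. Each regular agent $n$ holds a private value $w_n$. We assume that some $y^*\in\cY$ satisfies $y^*_n=w_n$ for all $n\in\cR$. Agent $n$ must output a tuple $y^n$ in
\[
\cY_n=\{y\in\cY: y_n=w_n\}.
\]

\begin{defn}[Split link]
A link $\{n,l\}$ is \emph{split} if $n,l\in\cR$ and $y^n\ne y^l$.
\end{defn}

Regular agents with the same output know each other's values correctly. We seek a small number of split links. Relaying the values along a spanning tree does not achieve this, since one adversary can give different tuples to two subtrees that are joined by many links.

\subsection{The Protocol}

In Algorithm \ref{alg: agreement}, each agent keeps a probability distribution on $\cY$ supported on $\cY_n$. It moves this distribution toward those of its neighbors, using only the signs of the differences. The parameters are
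\[
L=8N^4\ell,\qquad \eta=\frac{1}{2N^3},\qquad s=4N^2|\cY|.
\]
A missing or malformed vector is replaced by zero. The output depends on a \emph{seed} $\omega\in\Omega$, where $\Omega$ is the set of orderings of $\cY\times\{1,\dots,s\}$. The seed is used only after all messages have been sent.

\begin{algorithm}
\caption{Agreement Protocol at a Regular Agent $n$}
\label{alg: agreement}
\begin{algorithmic}[1]
\State For $N$ rounds, relay the agents' values, keeping the first value heard for each agent
\State Let $y^0$ be the resulting tuple if it lies in $\cY_n$, and any element of $\cY_n$ otherwise
\State Set $\mu^n_1=\delta_{y^0}$ and become \emph{passive}
\For{$r=1,\dots,L$}
\State Send $\mu^n_r$ to, and receive $\mu^l_r$ from, each $l\in\mathcal{N}_n$
\State Set $g^n_r(y)=\sum_{l\in\mathcal{N}_n}\sgn(\mu^n_r(y)-\mu^l_r(y))$, $y\in\cY$
\If{active}
\State Set $\mu^n_{r+1}(y)\propto\mu^n_r(y)\exp(-\eta g^n_r(y))$
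\ElsIf{$g^n_r\ne0$}
\State Become \emph{active} and let $\mu^n_{r+1}$ be uniform on $\cY_n$
\Else
\State Set $\mu^n_{r+1}=\mu^n_r$
\EndIf
\EndFor
\State Set $\bar\mu^n=\frac1L\sum_{r=1}^L\mu^n_r$
\State Set $C_n=\{(y,j):y\in\cY,\ 1\le j\le\lceil s\bar\mu^n(y)\rceil\}$
\State For a seed $\omega$, output $y^n(\omega)=y$, where $(y,j)$ is the first element of $C_n$ under $\omega$
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees}

The three propositions below are proved in the appendix.

\begin{prop}[Agreement]
\label{prop: agreement}
Algorithm \ref{alg: agreement} takes at most $9N^4\ell$ rounds. For every connected $\cG$, every $\cA$ and every behavior of the adversaries, $y^n(\omega)\in\cY_n$ for all $n\in\cR$ and $\omega\in\Omega$, and the number $k(\omega)$ of split links satisfies
\[
\frac{1}{|\Omega|}\sum_{\omega\in\Omega}k(\omega)\le 3b .
\]
\end{prop}

\begin{remark}
Group the regular agents by their outputs. The values of $\partial_{\cG}$ on the groups sum to $2k(\omega)+b$. If $\partial_{\cG}(S)\ge h|S|$ whenever $|S|\le N/2$, then on average all but $7b/h$ regular agents lie in one group. On expanders, Proposition \ref{prop: agreement} thus gives almost-everywhere agreement as in \cite{dwork,upfal}. Counting links instead of agents is what allows a statement for every graph.
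\end{remark}

The messages of Algorithm \ref{alg: agreement} have $|\cY|$ entries. If the network is known, R\"acke's trees \cite{racke} give short messages at the cost of a logarithmic factor.

\begin{prop}[Short messages]
\label{prop: trees}
Suppose that $\cG$ is known to all agents and $\cY$ is a product set. There is a deterministic protocol with $\poly(N)$ rounds, $\poly(N)$ seeds and at most one tuple per message, whose outputs lie in the sets $\cY_n$ and have $O(b\log N)$ split links on average over the seeds.
\end{prop}

It is unlikely that an efficient protocol can replace this logarithm by a constant.

\begin{prop}[Hardness]
\label{prop: hardness}
Let $\cY=\{0,1\}^N$. Suppose that a polynomial-time protocol, which may use public randomness and knowledge of $\cG$, always has outputs in the sets $\cY_n$ and at most $\alpha b$ split links in expectation. Then a randomized polynomial-time algorithm makes any graph bipartite by deleting, in expectation, at most $4\alpha+6$ times the minimum number of edges.
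\end{prop}

Under the unique games conjecture, it is NP-hard to approximate this minimum within any constant factor \cite{kkmo,moo}.

\section{Resilient Learning}
\label{sec: learning}

We now return to the system of Section \ref{sec: problem}. We first identify losses that no algorithm can avoid. The examples have $\cX=\cU=\{0,1\}$.

\begin{prop}
\label{prop: lower}
For all $\cG$, $\cH$ and $\cA$, there are a system and an attack under which every algorithm has
\[
\frac{\Reg(T)}{T}=\sum_{n\in\cR}\gamma^{1+\dist_{\cH}(n,\cA)}\ge\frac{\gamma^2}{d}\,\partial_{\cH}(\cA).
\]
\end{prop}
\begin{proof}
The next state of each adversary equals its input. Each regular agent at finite distance from $\cA$ copies the state of a fixed neighbor in $\cH$ that is closer to $\cA$, and its cost is its own state. All other costs are zero. The optimal input of an adversary is $0$, and the adversaries apply $1$. Doing so adds one unit to the cost of agent $n$ after $1+\dist_{\cH}(n,\cA)$ steps, which gives the equality. At least $\partial_{\cH}(\cA)/d$ regular agents are at distance one.
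\end{proof}

For algorithms that are optimal without adversaries, a loss of the same order occurs even when the adversaries have no physical influence.

\begin{prop}
\label{prop: lying}
For all $\cG$, $\cH$ and $\cA$, there is a system with the following properties. The costs and transitions of the agents in $\cR$ do not depend on the states in $\cA$, and every algorithm satisfies
\[
\Reg_{\emptyset}(T)+\Reg_{\cA}(T)=\frac{\gamma}{2d}\,\partial_{\cH}(\cA)\,T.
\]
Here $\Reg_{\emptyset}$ is the regret when all agents are regular, and $\Reg_{\cA}$ is the regret when the agents in $\cA$ are adversarial and simply run the algorithm.
\end{prop}
\begin{proof}
The next state of every agent equals its input. For $n\in\cR$, let $b_n$ be its number of $\cH$-neighbors in $\cA$ and set $c_n=\frac{b_n}{2d}(1-x_n)$. For $l\in\cA$, set $c_l=\frac1d\sum_{n\in I_l\cap\cR}x_n$. The sum of all costs is $\sum_{n\in\cR}\frac{b_n}{2d}(1+x_n)$. The regret of an input $\bu$ is therefore $\gamma\sum_{n\in\cR}\frac{b_n}{2d}u_n$ in the first scenario and $\gamma\sum_{n\in\cR}\frac{b_n}{2d}(1-u_n)$ in the second. The inputs have the same law in both scenarios, and $\sum_nb_n=\partial_{\cH}(\cA)$.
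\end{proof}

We next construct an algorithm that matches these bounds. The agents will run the agreement protocol on estimates of their local dynamics and costs.

\begin{defn}[Model]
A \emph{local model} $w_n$ of agent $n$ specifies a set of neighbors and, for each resulting local pair, a cost $\hat c_n\in[0,1]$ and a nonempty compact set $\mathcal{P}_n$ of distributions on $\cX$. A \emph{model} is a tuple $w=(w_1,\dots,w_N)$ whose neighbor sets form an undirected graph satisfying Assumption \ref{assum: growth}.
\end{defn}

The $Q$-function of a model $w$ is defined by $V^w(\bx)=\min_{\bu}Q^w(\bx,\bu)$ and
\begin{equation}
\label{eq:Qw}
Q^w(\bx,\bu)=\sum_{n}\hat c_n+\gamma\min_{(\tilde p_n\in\mathcal{P}_n)_n}\E_{\bx'\sim\otimes_n\tilde p_n}V^w(\bx'),
\end{equation}
where $\hat c_n$ and $\mathcal{P}_n$ are evaluated at the local pair of agent $n$ in $(\bx,\bu)$. The right side defines a monotone $\gamma$-contraction. Hence $Q^w$ exists, is unique, and takes values in $[0,\frac{N}{1-\gamma}]$. Let $\pi^w(\bx)$ be the lexicographically first minimizer of $Q^w(\bx,\cdot)$.

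Fix an integer precision $q\ge1$ and set $\beta=M+\ln(Nmq)$. The \emph{report} of a regular agent is the following local model. Its neighbor set is the true one. For a local pair that has not been visited, set $r=0$, $\rho=\sqrt\beta$ and $\hat c_n=0$, and let $\mathcal{P}_n$ contain all distributions. For a pair visited $i\ge1$ times, let $r$ be the largest power of two not exceeding $\min\{i,q\}$, and let $\rho=\sqrt{\beta/r}$. Let $\bar c$ and $\bar p$ be the average cost and the empirical law of the agent's next state over the first $r$ visits. Then set
\[
\hat c_n=\max\Big\{0,\frac{\lfloor q(\bar c-\rho)\rfloor}{q}\Big\},\quad
\mathcal{P}_n=\{p:\|p-\bar p\|_{\rm TV}\le\rho\}.
\]
Let $\cY$ be the set of models in which each local model is a possible report, for some neighbor set and some data. A report is determined by its neighbor set and by $M+2$ integers in $\{0,\dots,q\}$ for each local pair. We may therefore take
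\[
\ell=\big\lceil Nd\ln(N+1)+Nm(M+2)\ln(q+1)\big\rceil .
\]
The tuple $y^*$ required in Section \ref{sec: agreement} exists. It consists of the reports of the regular agents and, for each adversary, the report with its true neighbors and no data.

Algorithm \ref{alg: learning} works in epochs of $\tau$ steps. The agents agree during one epoch and act on the result during the next.

\begin{algorithm}
\caption{Resilient Learning at a Regular Agent $n$}
\label{alg: learning}
\begin{algorithmic}[1]
\For{$j=0,1,2,\dots$}
\State Form the report $w_n$ from the steps before $j\tau$
\State Start run $j$ of the agreement protocol with value $w_n$
\For{$t=j\tau,\dots,(j+1)\tau-1$}
\State Perform the next round of run $j$, if any remains
\If{$j=0$}
\State Apply a fixed input
\Else
\State Let $y$ be the output of run $j-1$ for seed $\omega_t$
\State Apply the $n$-th component of $\pi^{y}(\bx_t)$
\EndIf
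\State Record the local pair, the cost and the next state
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

We consider three versions.
\begin{itemize}
\item[(i)] Use Algorithm \ref{alg: agreement} with $q=T$ and $\tau=9N^4\ell$. A uniform seed is drawn publicly at the start of each epoch, independently of the past, and used throughout that epoch.
\item[(ii)] Use Algorithm \ref{alg: agreement} with $\tau=9N^4\ell|\Omega|$, and let $\omega_t$ cycle through $\Omega$ in a fixed order. Let $q$ be the largest integer in $[1,T]$ for which $\tau\le\sqrt T$, or $q=1$ if there is none.
\item[(iii)] If both graphs are known, restrict $\cY$ to the true neighbor sets, which makes it a product set. Use the protocol of Proposition \ref{prop: trees} with $q=T$, and cycle through its seeds. Let $\tau$ be the product of $\ell$, the number of rounds and the number of seeds.
\end{itemize}
Versions (ii) and (iii) are deterministic.

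The following lemma connects agreement with control. It requires nothing of what the models $y^n$ say about other agents.

\begin{lem}
\label{lem: patching}
Let $w$ be a model with graph $\cH$ and zero costs on $\cA$. Suppose that each $n\in\cR$ holds a model $y^n$ with $y^n_n=w_n$, and that $k$ links are split. Fix $\bx$, let $u_n$ be the $n$-th component of $\pi^{y^n}(\bx)$ for $n\in\cR$, and let $\bu_{\cA}$ be arbitrary. Then
\[
Q^w(\bx,\bu)-V^w(\bx)\le\lambda K(12k+8b).
\]
\end{lem}
\begin{proof}
For a model $y$ and $S\subseteq\cV$, let $y|S$ be the model on the agents of $S$ in which the states of neighbors outside $S$ are read as $0$. It depends only on $(y_n)_{n\in S}$. By Lemma \ref{lem: locality}(c) in the appendix, every partition $\{S_j\}$ of $\cV$ satisfies
\begin{equation}
\label{eq:split}
\Big|Q^y(\bx,\bv)-\sum_jQ^{y|S_j}(\bx_{S_j},\bv_{S_j})\Big|\le\lambda\sum_j\partial_{\cH^y}(S_j)
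\end{equation}
for all $\bv$, where $\cH^y$ is the graph of $y$.

Let $S_1,\dots,S_J$ be the groups of regular agents with equal models, and let $S_0=\cA$. Then $\sum_{j\ge1}\partial_{\cG}(S_j)=2k+b$ and $\partial_{\cG}(S_0)=b$. Put $\bv=\pi^w(\bx)$.

Consider a group $S=S_j$, $j\ge1$, with common model $y$. Since $y_n=w_n$ on $S$, we have $y|S=w|S$ and $\partial_{\cH^y}(S)=\partial_{\cH}(S)$. The input $\pi^y(\bx)$ equals $\bu_S$ on $S$, and replacing this part by $\bv_S$ cannot decrease $Q^y(\bx,\cdot)$. Apply (\ref{eq:split}) with the partition $\{S,\cV\setminus S\}$ to both inputs. The terms for $\cV\setminus S$ cancel, which leaves
\[
Q^{w|S}(\bx_S,\bu_S)\le Q^{w|S}(\bx_S,\bv_S)+4\lambda\partial_{\cH}(S).
\]
Sum over the groups, and note that $Q^{w|S_0}=0$. Applying (\ref{eq:split}) to $w$ and $\{S_0,\dots,S_J\}$, at $\bu$ and at $\bv$, gives
\[
Q^w(\bx,\bu)-V^w(\bx)\le4\lambda\sum_{j\ge1}\partial_{\cH}(S_j)+2\lambda\sum_{j\ge0}\partial_{\cH}(S_j).
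\]
Since $\partial_{\cH}\le K\partial_{\cG}$, this is at most $4\lambda K(2k+b)+2\lambda K(2k+2b)$.
\end{proof}

We can now state our main result.

\begin{thm}
\label{thm: main}
Let Assumptions \ref{assum: filtration} and \ref{assum: growth} hold. For every connected graph $\cG$, every set $\cA$ and every behavior of the adversaries, Algorithm \ref{alg: learning} has the following guarantees.
\begin{itemize}
\item[(i)] With public random seeds,
\begin{multline*}
\Reg(T)\le44\lambda Kb\,T+30\lambda N\sqrt{\beta mT}\\
+135\lambda N^5m\ell\sqrt\beta,
\end{multline*}
where $\beta$ and $\ell$ grow logarithmically in $T$.
\item[(ii)] Without randomness,
\[
\Reg(T)\le44\lambda Kb\,T+o(T),
\]
where the $o(T)$ term does not depend on the graphs, the system or the attack, beyond the parameters known to the agents.
\item[(iii)] Without randomness, with both graphs known and messages of $O(\ell)$ bits,
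\begin{multline*}
\Reg(T)\le O(\lambda Kb\log N)\,T+30\lambda N\sqrt{\beta mT}\\
+\lambda\poly(N,m,\log T).
\end{multline*}
\end{itemize}
\end{thm}

\begin{proof}
For $t\ge\tau$, let $k_t$ be the number of links split by the models in use at time $t$. By Propositions \ref{prop: agreement} and \ref{prop: trees}, the expected average of $k_t$ over an epoch is at most $\bar k$, where $\bar k=3b$ in (i) and (ii), and $\bar k=O(b\log N)$ in (iii). In (i), this uses that the seed is drawn after the run has ended. At most $T/\tau$ epochs other than the first begin before time $T$. Thus
\begin{equation}
\label{eq:k}
\sum_{\tau\le t<T}\E k_t\le\bar kT.
\end{equation}
We will show that all three versions satisfy
\begin{multline}
\label{eq:master}
\Reg(T)\le\lambda K(12\bar k+8b)T\\
+15\lambda N\sqrt\beta\Big(\sqrt{mT}+\frac{T}{\sqrt q}+m\tau\Big).
\end{multline}

\textit{Step 1: Confidence sets.} Let $E$ be the following event: for every regular agent, every local pair and every $1\le r\le q$ such that the pair is visited at least $r$ times, the first $r$ visits give $|\bar c-c_n|\le\sqrt{\beta/r}$ and $\|\bar p-p_n\|_{\rm TV}\le\sqrt{\beta/r}$.

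By Assumption \ref{assum: filtration}, the centered costs at successive visits, padded with zeros after the last visit, are martingale differences in an interval of length one. The same holds for the centered indicators that the next state lies in a given subset of $\cX$. By the Hoeffding--Azuma inequality, each one-sided deviation has probability at most $e^{-2\beta}$. Hence
\[
\mathbb{P}(E^c)\le Nmq(2^M+2)e^{-2\beta}\le1/q.
\]
Note that $\rho\ge1/q$ always, and $\rho\ge1$ when $r=0$. On $E$, every entry of every regular report therefore satisfies
\begin{equation}
\label{eq:conf}
0\le c_n-\hat c_n\le3\rho,\quad p_n\in\mathcal{P}_n,\quad\|p-p_n\|_{\rm TV}\le2\rho
\end{equation}
for all $p\in\mathcal{P}_n$.

\textit{Step 2: One time step.} For $t\ge\tau$, define a model $w^t$ with graph $\cH$. A regular agent contributes the report it gave to the run in use at time $t$. An adversary has cost zero and $\mathcal{P}_n=\{p_n\}$. Write $V^t=V^{w^t}$ and $\Delta^t=V^{\cR*}-V^t$. On $E$, (\ref{eq:conf}) shows that the operator in (\ref{eq:Qw}) is at most the operator that defines $Q^{\cR*}$. By monotonicity, $0\le\Delta^t\le\lambda N$ on $E$. Let
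\[
Z_t=\sum_{n\in\cR}c_n+\gamma\sum_{\bx'}P(\bx'|\bx_t,\bu_t)V^t(\bx')-V^t(\bx_t),
\]
with costs evaluated at $(\bx_t,\bu_t)$. The function $\Delta^t$ is $\mathcal{F}_t$-measurable, so the $t$-th regret term equals
\begin{equation}
\label{eq:term}
\E\big[Z_t+\gamma\Delta^t(\bx_{t+1})-\Delta^t(\bx_t)\big].
\end{equation}
The expression in brackets never exceeds $3\lambda N$.

Let $\rho_{n,t}$ be the radius in $w^t_n$ at the current local pair, and let $(\tilde p_n)$ attain the minimum in (\ref{eq:Qw}) for $w^t$ at $(\bx_t,\bu_t)$. Couple each $p_n$ maximally with $\tilde p_n$, independently over $n$. On $E$, the expected number of coordinates that differ is at most $2\sum_{n\in\cR}\rho_{n,t}$. By (\ref{eq:conf}) and Lemma \ref{lem: locality}(b), and then by Lemma \ref{lem: patching} and $\lambda\ge1$, we have on $E$
\begin{align}
Z_t&\le Q^{w^t}(\bx_t,\bu_t)-V^t(\bx_t)+(3+2\lambda)\sum_{n\in\cR}\rho_{n,t}\nonumber\\
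&\le\lambda K(12k_t+8b)+5\lambda\sum_{n\in\cR}\rho_{n,t}.\label{eq:Z}
\end{align}

\textit{Step 3: Summation.} At the $i$-th visit to a local pair, the report in use was formed after at least $i-2\tau$ visits. So $\rho_{n,t}\le\sqrt\beta$ for $i\le2\tau$, and $\rho_{n,t}\le\sqrt{2\beta/(i-2\tau)}+\sqrt{2\beta/q}$ otherwise. Sum over the visits and apply the Cauchy--Schwarz inequality over the at most $m$ pairs. This gives
\begin{equation}
\label{eq:rho}
\sum_{\tau\le t<T}\rho_{n,t}\le\sqrt\beta\Big(2m\tau+3\sqrt{mT}+\frac{2T}{\sqrt q}\Big).
\end{equation}
The model $w^t$ changes only when one of the counts $r$ changes. This happens at most $Nm(1+\log_2q)\le m\ell\le m\tau$ times. On $E$, we may replace $\gamma\Delta^t(\bx_{t+1})$ by the larger $\Delta^t(\bx_{t+1})$ and telescope over each interval on which $w^t$ is constant. Hence, on $E$,
\begin{equation}
\label{eq:telescope}
\sum_{\tau\le t<T}\big(\gamma\Delta^t(\bx_{t+1})-\Delta^t(\bx_t)\big)\le(1+m\tau)\lambda N.
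\end{equation}
The first epoch contributes at most $\tau\lambda N$ to the regret. The event $E^c$ contributes at most $3\lambda NT/q$ to the sum of the terms (\ref{eq:term}). Adding these to the bounds from (\ref{eq:k}) and (\ref{eq:Z})--(\ref{eq:telescope}) proves (\ref{eq:master}).

Parts (i) and (iii) follow by substituting $q=T$ and the values of $\bar k$ and $\tau$. In (ii), $\tau$ is finite for each fixed $q$, so $q\to\infty$ as $T\to\infty$. Then $\beta/q\to0$. Moreover, $\beta=O(\log T)$ and eventually $\tau\le\sqrt T$. The last term of (\ref{eq:master}) is therefore $o(T)$.
\end{proof}

\begin{remark}
Let $\cA$ attain the maximum in the definition of $K$. Proposition \ref{prop: lower} then gives $\Reg(T)\ge\gamma^2KbT/d$. On every pair of graphs, the best achievable worst-case long-run regret per step and per attack link thus lies between
\[
\frac{\gamma^2}{d}K\qquad\mbox{and}\qquad\frac{44\kappa}{1-\gamma}K.
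\]
For fixed $\gamma$, $d$ and $\kappa$, it is $\Theta(K)$. If $\cG=\cH$, the bounds match in this sense for every set $\cA$. A dependence on $\kappa$ is also necessary. For the least valid $\kappa$, Proposition \ref{prop: lower} shows that one well-placed adversary causes regret $\gamma(\kappa-1)$ per step.
\end{remark}

\begin{remark}
On a ring or a grid with $\cG=\cH$, the long-run regret per step is $O(|\cA|)$ for each fixed $\gamma$. The adversaries may be placed anywhere and may disconnect the regular agents. If $\cG$ is complete, then $K\le2d/N$ and $Kb\le2d|\cA|$, with no limit on the fraction of adversaries. We also do not assume that every state-action pair is visited infinitely often, which adversaries that apply inputs could prevent.
\end{remark}

\begin{remark}
For $b=0$, the regret is sublinear, so the agents learn to act optimally. In \cite[Proposition 5]{xie}, any algorithm that is optimal without adversaries can be steered arbitrarily by one adversary, which claims a cost that cancels all the others. Such a claim is impossible when costs are bounded and local. These two properties and the undirected links are the additional structure we use, so Theorem \ref{thm: main} does not cover the unstructured model of \cite{xie}.
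\end{remark}

\begin{remark}
Algorithm \ref{alg: learning} is model-based. Like $QD$-learning, it keeps a $Q$-table on the joint state-action space, which here is exponential in $N$. Exact planning is hard even without adversaries: with $x_n'=u_n$ and a cost for neighbors in equal states, it is the maximum cut problem. The regret bounds in (i) and (iii) are polynomial in $N$ and $m$, but only (iii) has messages of polynomial size. Part (ii) is purely asymptotic.
\end{remark}

\section{Conclusion}
\label{sec: conclusion}
We showed that locally coupled agents can learn resiliently on every connected network, against any set of Byzantine agents that both lie and act. The long-run loss is proportional to the number of attack links, and its optimal order is set by the ratio of couplings to links across cuts. The proof replaces consensus by agreement on all but $O(b)$ links. The exact dependence on the discount factor and the case of directed communication remain open.

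\appendix

\subsection{Preliminary Lemmas}

\begin{lem}
\label{lem: locality}
Let $w$ be a model with graph $\cH^w$.
\begin{itemize}
\item[(a)] If $w'$ is a model with the same graph and $w'_n=w_n$ for all $n\notin B$, then $\|Q^w-Q^{w'}\|_\infty\le\lambda|B|$.
\item[(b)] For all $\bx$ and $\bx'$,
\[\gamma|V^w(\bx)-V^w(\bx')|\le\lambda|\{n:x_n\ne x_n'\}|.\]
\item[(c)] Inequality (\ref{eq:split}) holds for $y=w$ and every partition of $\cV$.
\end{itemize}
\end{lem}
\begin{proof}
Take $w'$ and $B$ as in (a). Let $B_j$ be the set of agents within distance $j$ of $B$ in $\cH^w$, with $B_{-1}=\emptyset$. For $j\ge0$, let $\epsilon_j$ be the maximum of $|Q^w(\bx,\bu)-Q^{w'}(\bx',\bu)|$ over all $\bu$ and all $\bx,\bx'$ that agree outside $B_{j-1}$. Such states also satisfy $|V^w(\bx)-V^{w'}(\bx')|\le\epsilon_j$.

Fix such $\bx$, $\bx'$ and $\bu$. An agent outside $B_j$ has the same local model in $w$ and $w'$. It also has the same local pair in $(\bx,\bu)$ and $(\bx',\bu)$. The cost terms in (\ref{eq:Qw}) therefore differ by at most $|B_j|$. Take minimizing distributions for $w'$ at $(\bx',\bu)$. For $w$ at $(\bx,\bu)$, use the same distributions outside $B_j$ and any feasible ones on $B_j$. The two next states can then be coupled to agree outside $B_j$. Hence
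\[
Q^w(\bx,\bu)-Q^{w'}(\bx',\bu)\le|B_j|+\gamma\epsilon_{j+1}.
\]
By symmetry, $\epsilon_j\le|B_j|+\gamma\epsilon_{j+1}$. The $\epsilon_j$ are bounded, so iterating gives
\[
\gamma^j\epsilon_j\le\sum_{i\ge0}\gamma^i|B_i|=\sum_{n\in\cV}\frac{\gamma^{\dist(n,B)}}{1-\gamma}\le\lambda|B|.
\]
The case $j=0$ is (a). The case $j=1$, with $w'=w$ and $B=\{n:x_n\ne x_n'\}$, is (b).

For (c), obtain $w'$ from $w$ by letting each agent read as $0$ the states of its neighbors in other parts. The function $\sum_jQ^{w|S_j}$ solves (\ref{eq:Qw}) for $w'$, because both minimizations separate over the parts. It therefore equals $Q^{w'}$. The two models differ only at the ends of edges between parts, and there are at most $\sum_j\partial_{\cH^w}(S_j)$ such agents. Now apply (a).
\end{proof}

We also use two known results. The first is the regret bound for exponential weights, rescaled to our range of losses.

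\begin{lem}[{\cite[Theorem 2.2]{cbl}}]
\label{lem: hedge}
Let $g_1,\dots,g_L$ be arbitrary functions from a finite set $\cY'$ to $[-N,N]$. Let $\mu_1$ be uniform on $\cY'$ and $\mu_{r+1}\propto\mu_re^{-\eta g_r}$. Then every $y\in\cY'$ satisfies
\[
\sum_{r=1}^L\langle g_r,\mu_r-\delta_y\rangle\le\frac{\ln|\cY'|}{\eta}+\frac{\eta LN^2}{2}.
\]
\end{lem}

A \emph{routing tree} is a tree on $\cV$, whose edges need not be links, together with a path in $\cG$ between the ends of each tree edge. For a link $e$, concatenating these paths along the tree path between the ends of $e$ gives a walk $W(e)$ in $\cG$. The \emph{load} of a link $f$ is the number of links $e$ for which $W(e)$ uses $f$.

\begin{lem}[\cite{racke}, in the form of \cite{af}]
\label{lem: racke}
For every connected graph on $N$ nodes, one can compute in polynomial time a distribution on $\poly(N)$ routing trees under which every link has expected load $O(\log N)$.
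\end{lem}

\subsection{Proof of Proposition \ref{prop: agreement}}

The protocol takes $N+L\le9N^4\ell$ rounds. Every $\mu^n_r$ is supported on $\cY_n$, so the outputs lie in $\cY_n$.

If $b=0$, then $\cA=\emptyset$ because $\cG$ is connected. All agents obtain $y^*$ in the first $N$ rounds, remain passive, and output $y^*$. No link is split. Assume from now on that $b\ge1$.

Fix $n\in\cR$. While $n$ is passive, $g^n_r=0$ except in at most one round, and in that round $\langle g^n_r,\mu^n_r-\delta_{y^*}\rangle\le2N$. Since $y^*\in\cY_n$, Lemma \ref{lem: hedge} applies to the active rounds. With our values of $\eta$ and $L$,
\begin{equation}
\label{eq:hedge}
\sum_{r=1}^L\langle g^n_r,\mu^n_r-\delta_{y^*}\rangle\le2N+4N^3\ell.
\end{equation}
Sum (\ref{eq:hedge}) over $n\in\cR$ and group the terms by links. The two ends of a link $\{n,l\}\subseteq\cR$ use opposite sign vectors. The terms with $\delta_{y^*}$ cancel, and in round $r$ this link contributes
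\[
\langle\sgn(\mu^n_r-\mu^l_r),\mu^n_r-\mu^l_r\rangle=\|\mu^n_r-\mu^l_r\|_1.
\]
An attack link at $n$ contributes at least $-\|\mu^n_r-\delta_{y^*}\|_1\ge-2$, whatever message it carries. Divide by $L$ and use the convexity of the norm. Summing over the links inside $\cR$, we obtain
\begin{equation}
\label{eq:tv}
\sum_{\{n,l\}}\|\bar\mu^n-\bar\mu^l\|_1\le2b+\frac{2N^2+4N^4\ell}{L}\le2b+\frac34.
\end{equation}

For such a link, $|C_n\cup C_l|\ge s$ and
\[
|C_n\triangle C_l|\le s\|\bar\mu^n-\bar\mu^l\|_1+|\cY|.
\]
The link can be split only if the first element of $C_n\cup C_l$ under $\omega$ lies in $C_n\triangle C_l$. The fraction of seeds for which this happens is
\[
\frac{|C_n\triangle C_l|}{|C_n\cup C_l|}\le\|\bar\mu^n-\bar\mu^l\|_1+\frac{1}{4N^2}.
\]
There are at most $N^2/2$ links. By (\ref{eq:tv}), the average of $k(\omega)$ is at most $2b+\frac34+\frac18\le3b$.

\subsection{Proof of Proposition \ref{prop: trees}}

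Fix a distribution as in Lemma \ref{lem: racke}, with $z$ trees of probabilities $\theta_1,\dots,\theta_z$. The seeds are the entries of a list in which tree $i$ appears $\lfloor2z\theta_i\rfloor$ times. The list has between $z$ and $2z$ entries, so tree $i$ makes up a fraction at most $2\theta_i$ of it. Every link therefore has average load $O(\log N)$ over the list.

For each seed, root its tree and make two passes. Messages travel along the paths of the tree edges on a fixed schedule, one tree edge at a time. Missing or malformed entries are replaced by defaults. In the upward pass, each agent combines its own value with the partial tuples of its children, and sends the result to its parent. The root outputs its tuple and sends it down. In the downward pass, each agent takes the tuple from its parent and overwrites the coordinates of its own subtree with the partial tuple it sent up. It outputs the result and sends it to its children.

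The output of a regular agent $n$ lies in $\cY_n$, since $\cY$ is a product set. Suppose that the path of a tree edge contains only regular agents. Then the parent's output already contains the child's partial tuple, so the two outputs are equal. A link $e\subseteq\cR$ can thus be split only if $W(e)$ visits $\cA$. In that case $W(e)$ uses an attack link, because it starts in $\cR$. The number of split links is at most the total load of the $b$ attack links, whose average is $O(b\log N)$.

\subsection{Proof of Proposition \ref{prop: hardness}}

We use a covering argument in the style of \cite{flm}. Let $\cG_0$ be the given graph, which we may assume connected. Let $a$ be the least number of edges whose deletion makes it bipartite. Obtain $\cG$ by replacing each edge of $\cG_0$ with a path of three edges.

Form the graph $\tilde\cG$ with nodes $(n,i)$, $i\in\{0,1\}$, in which $(n,i)$ is joined to $(l,1-i)$ for every link $\{n,l\}$ of $\cG$. Simulate the protocol on $\tilde\cG$. Node $(n,i)$ runs the code of agent $n$ in $\cG$ with value $i$, and all nodes share the public randomness. Call an edge of $\tilde\cG$ \emph{bad} if its ends have different outputs. Delete every edge of $\cG_0$ whose path has a bad edge above it.

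Fix a two-coloring of $\cG_0$ with $a$ monochromatic edges. Let $\cA$ consist of the inner nodes of their paths, so that $b=2a$. The coloring extends to a proper two-coloring $\sigma$ of $\cG-\cA$. The nodes $(n,\sigma(n))$, $n\notin\cA$, behave exactly like the regular agents in an execution on $\cG$ in which the adversaries simulate the rest of $\tilde\cG$. The same is true of the nodes $(n,1-\sigma(n))$, $n\notin\cA$. Each of these two copies of $\cG-\cA$ therefore has at most $2\alpha a$ bad edges in expectation. The graph $\tilde\cG$ has $6a$ further edges. So at most $(4\alpha+6)a$ edges are deleted in expectation.

Suppose that an odd cycle through a node $n$ of $\cG_0$ survives. It lifts to a path from $(n,0)$ to $(n,1)$ without bad edges, so these two nodes have the same output. But each lies in one of the two copies above, so the $n$-th coordinates of their outputs are $0$ and $1$. This contradiction shows that the remaining graph is bipartite.

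\end{document}
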